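# Self-Consistent Approximate Inference Preserves Optimal Regret: A Sharp Error Threshold for Bayesian Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian bandit algorithms can incur linear regret when their approximate posteriors are within a constant of the exact ones in one $\alpha$-divergence. With two suitable $\alpha$-divergences, a modified algorithm has a logarithmic regret bound, but with a constant above that of Lai and Robbins. These results allow the approximations at different times to be unrelated. We ask what happens when they are self-consistent, that is, when they form a martingale posterior. For Bernoulli bandits, we prove that unmodified Thompson sampling and Bayesian UCB then attain the exact Lai–Robbins constant under any single nonvacuous $\alpha$-divergence bound. The error may even grow. A Rényi error of $\frac12\log n-\beta\log\log n$ after $n$ observations preserves optimality if $\beta>1$, and can cause regret exceeding every power of $\log T$ if $\beta<1$. For comparison, ignoring the data altogether incurs an error of only $\frac12\log n+O(1)$. We also show that posteriors generated by a general sequence model form an intermediate class, on which the modified algorithm has worst-case regret of exact order $\log^2T$ under one bounded divergence with $\alpha<0$.

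## 1 Introduction

Thompson sampling and the Bayesian Upper Confidence Bound (BUCB) algorithm act on samples or quantiles of a posterior distribution. For Bernoulli bandits with exact posteriors, both match the lower bound of Lai and Robbins [1, 13, 14, 15]. In larger models the posterior $\Pi$ must be replaced by an approximation $Q$, and it matters how much of this guarantee survives.

The known answers are pessimistic. Following Phan et al. [18], Huang, Lam, Meisami and Zhang [9] showed that a constant bound on $D_\alpha(Q,\Pi)$ for a single $\alpha<1$ permits linear regret for both algorithms. They proposed Enhanced BUCB (EBUCB), which uses a more extreme quantile, and proved logarithmic regret when two divergences, with $\alpha_1>1$ and $\alpha_2<0$, are bounded. Their bound is the Lai–Robbins bound multiplied by $\frac{\alpha_1}{\alpha_1-1}\cdot\frac{\alpha_2-1}{\alpha_2}>1$.

In this framework, each approximation is constrained separately. A method may keep a fixed weight on a high mean reward forever, whatever it observes. A forecaster who held that belief would, with the same probability, expect the observed frequency to climb to the high value. Its beliefs at every stage of the climb would then also have to satisfy the error bound. Martingale posteriors [8] and autoregressive generation [4] link beliefs at different times in this way. We therefore ask:

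*How much inference error can Bayesian bandit algorithms tolerate when the approximate posteriors are **consistent with one another**?*

We consider two levels of consistency. A method is *generative* if its posteriors are the laws of the long-run reward frequency under one sequence model. It is *self-consistent* if that model also predicts the next reward by the posterior mean. Our contributions are as follows.

1) For self-consistent methods, Thompson sampling and BUCB attain the Lai–Robbins constant under any one nonvacuous $\alpha$-divergence bound. Neither algorithm needs to know $\alpha$ or the bound (Theorem 3.5).

2) We locate the tolerance to second order. The threshold for the Rényi error is $\frac12\log n-\log\log n$, for every finite positive order (Theorems 3.5 and 3.7).

3) For generative methods with one bounded divergence, $\alpha<0$, the worst-case regret of EBUCB has order $\log^2T$ (Theorems 3.6 and 3.8).

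4) We prove a covering inequality that turns accuracy near the center of the posterior into control of its tails (Theorem 3.2).

Under the same bound on one $D_\alpha$ with $\alpha<0$, there are thus three regimes.

| Approximate posteriors | Worst-case regret of EBUCB |
|---|---|
| Arbitrary | order $T$ [9] |
| Generative | order $\log^2T$ |
| Self-consistent | order $\log T$, with the optimal constant for BUCB's quantile |

**Related Work.** The closest study is [9], whose two-divergence assumption was carried over to linear bandits in [10]. Other positive results concern particular approximations, such as Langevin samplers [17] and fractional posteriors [11].

Martingale posteriors were introduced in [8], building on conditionally identically distributed sequences [3]. They have been applied to decision making [5], and the martingale property has been used to test whether language models behave as Bayesians [7]. For Thompson sampling by autoregressive generation, Cai et al. [4] bound Bayesian regret in terms of prediction loss, and Valdettaro et al. [19] study finite rollouts of a correct model. Our guarantees are frequentist and problem-dependent, and the model error does not enter the leading term.

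Our passage from tail estimates to regret is standard and follows [1]; see also [2]. The covering inequality adapts Vitali's selection argument to a filtration. The principle that a weak bound holding after every history improves itself comes from the John–Nirenberg inequality [12].

## 2 Methodology

There are $K$ actions with independent Bernoulli rewards and means $\mu_j\in(0,1)$, where $\mu_1=\max_j\mu_j$. Let $A_t$ be the action at time $t$, and let $N_j(t)$ count the draws of action $j$ up to time $t$. The regret is
$$\mathrm{Reg}(T)=\sum_j(\mu_1-\mu_j)\,\mathbb E[N_j(T)].$$
We write $d(v,x)$ for the Bernoulli KL divergence and $d^+(v,x)=d(v,x)\mathbf 1\{v<x\}$.

The rewards observed from one action form a *record* $h\in\{0,1\}^n$, with length $|h|=n$ and $s(h)$ ones. Under the uniform prior, the exact posterior and its mean are
$$\Pi_h=\mathrm{Beta}(s(h)+1,\;n-s(h)+1),\qquad p(h)=\frac{s(h)+1}{n+2}.$$
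We denote its density by $\pi_h$. An *inference method* is a family $(Q_h)$ of distributions on $[0,1]$. Different actions may use different methods.

Each algorithm gives every action a score based on its current record and plays a maximizer, with arbitrary tie-breaking.

* **Thompson sampling** uses an independent sample from $Q_h$.
* **EBUCB** uses the quantile $\inf\{x\in[0,1]:Q_h([0,x])\ge\gamma_t\}$, where $\gamma_t=1-t^{-\zeta}(\log T)^{-\kappa}$, with $\zeta>0$, $\kappa\ge0$ and $T\ge3$. **BUCB** is the case $\zeta=1$.

A *predictor* is a function $q$ from records to $[0,1]$. Starting from $H_n=h$, it generates records $H_{n+1},H_{n+2},\dots$ by appending a one to $H_m$ with probability $q(H_m)$, and a zero otherwise. Let $\mathbb Q_h$ be the law of this process, and let $\Theta=\limsup_m p(H_m)$.

**Definition 2.1.** A method is *generative* if there is a predictor $q$ such that $Q_h$ is the law of $\Theta$ under $\mathbb Q_h$ for every $h$. It is *self-consistent* if, in addition, $q(h)=\int\theta\,Q_h(d\theta)$ for every $h$.

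Every generative method satisfies
$$\mathbb Q_h(\Theta\in\cdot\mid H_m)=Q_{H_m}.\tag{1}$$
Self-consistency therefore makes $q(H_m)$ a martingale. Conversely, if $q(H_m)$ is a martingale under every $\mathbb Q_h$, its limit equals $\Theta$ by the martingale law of large numbers, and the method is self-consistent. These are the martingale posteriors of [8].

The exact posterior is the case $q=p$, a Pólya urn, whose law we denote by $\mathbb P_h$. In general, $q$ may depend on the order of the observations, and $Q_h$ need not have a density. Appendix A gives a self-consistent method whose error is bounded but does not vanish.

## 3 Theoretical Analysis

Section 3.1 states the error assumption. Section 3.2 studies the tails of the approximate posteriors, and Section 3.3 derives the regret bounds. Section 3.4 shows that the hypotheses are sharp. The proofs are in the appendices.

### 3.1 Measuring the Inference Error

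We use the $\alpha$-divergence of [9] and its logarithmic form, the Rényi divergence:
$$D_\alpha(Q,\Pi)=\frac{\int(dQ)^\alpha(d\Pi)^{1-\alpha}-1}{\alpha(\alpha-1)},\qquad R_\lambda(\Pi,Q)=\frac{\log\int(d\Pi)^\lambda(dQ)^{1-\lambda}}{\lambda-1}.$$
The exceptional orders are the corresponding KL divergences. The function $R_\lambda$ is nondecreasing in $\lambda$, and $R_{1/2}$ is symmetric [6]. For a fixed $\lambda\in(0,\infty)$, put
$$\epsilon_n=\max_{|h|=n}R_\lambda(\Pi_h,Q_h).$$

**Assumption 3.1.** For some $\lambda>0$ and $\beta>1$, and all sufficiently large $n$,
$$\epsilon_n\le\tfrac12\log n-\beta\log\log n.$$

Any nonvacuous bound $\sup_hD_\alpha(Q_h,\Pi_h)\le\epsilon$ implies $\sup_n\epsilon_n<\infty$, and hence Assumption 3.1. For $\alpha<1$, take $\lambda=1-\alpha$. For $\alpha\ge1$, take $\lambda=\frac12$ and use $R_{1/2}(\Pi,Q)\le R_\alpha(Q,\Pi)$. Here "nonvacuous" means $\epsilon<\frac1{\alpha(1-\alpha)}$ if $0<\alpha<1$, and $\epsilon<\infty$ otherwise.

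On its own, Assumption 3.1 is weak. The identity $\pi_h(\theta)=(n+1)\mathbb P(\mathrm{Bin}(n,\theta)=s(h))$ and the usual bound on binomial probabilities give
$$\pi_h(\theta)\le C\sqrt{\frac{n+1}{\theta(1-\theta)}}.\tag{2}$$
So a method that always reports $\mathrm{Beta}(\frac12,\frac12)$ already has $\epsilon_n\le\frac12\log n+O(1)$.

### 3.2 Posterior Tails with Inference Error

Let $\mathcal S$ be the convex hull of $\{p(H_m):m\ge n\}$, the interval swept by the generated frequency.

**Theorem 3.2.** *For each $\lambda>0$ there is $c_\lambda>0$ with the following property. Let a generative method and a number $M>0$ satisfy $e^{\epsilon_m}\le c_\lambda\sqrt{m+2}/M$ for all $m\ge n$. Put $r=M^{-1/4}(n+2)^{-3/8}$. Then, for every record $h$ of length $n$ and every interval $J$,*
$$\mathbb E_{\mathbb Q_h}\big[\operatorname{length}(\mathcal S\cap J)\big]\le\frac8M\,Q_h\big(J+[-2r,2r]\big).$$

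The error bound forces the generated frequency to have some chance of settling near each point it visits. These chances sum to at most one, which limits how far it can travel.

**Corollary 3.3.**

*a) If a generative method has $\sup_n\epsilon_n<\infty$, there are $c,C>0$ such that for all $h$ and $u\ge0$,*
$$Q_h(\theta>p(h)+u)\le Ce^{-cu\sqrt{|h|+2}}.$$

*b) If a self-consistent method satisfies Assumption 3.1, there is $C>0$ such that for all sufficiently long records,*
$$|q(h)-p(h)|\le\frac{C}{(\log|h|)^\beta},\qquad q(h)\ge\frac{p(h)^C}8,\qquad 1-q(h)\ge\frac{(1-p(h))^C}8.$$

Part b) allows a comparison with exact Pólya urns, which identifies the tail exponents.

**Theorem 3.4.** *Let a self-consistent method satisfy Assumption 3.1, and fix $x\in(0,1)$. Uniformly over records of length $n$,*
$$Q_h(\theta>x)=e^{-n\,d^+(p(h),\,x)+o(n)},\qquad Q_h(\theta<x)=e^{-n\,d^+(1-p(h),\,1-x)+o(n)}.$$

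These are the exponents of the exact posterior. The quantile-shift bounds of [9] allow them to change by a constant factor, which is the source of the multiplier in that paper's regret bound.

### 3.3 Regret Bounds for Thompson Sampling and EBUCB

Our main theorem is the following.

**Theorem 3.5.** *Suppose every action uses a self-consistent method satisfying Assumption 3.1. For each suboptimal action $j$, Thompson sampling satisfies*
$$\mathbb E[N_j(T)]\le\frac{\log T}{d(\mu_j,\mu_1)}+o(\log T).$$
*EBUCB with $\zeta\ge1$ satisfies the same bound multiplied by $\zeta$. In particular, Thompson sampling and BUCB attain the Lai–Robbins lower bound.*

If the method is only generative, one divergence still rules out linear regret for EBUCB with the quantile proposed in [9].

**Theorem 3.6.** *Let $\alpha<0$, and suppose every action uses a generative method with $\sup_hD_\alpha(Q_h,\Pi_h)<\infty$. Then EBUCB with $\zeta\ge(\alpha-1)/\alpha$ has $\mathrm{Reg}(T)=O(\log^2T)$.*

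### 3.4 Negative Results

In this section, $K=2$ and $(\mu_1,\mu_2)=(0.6,0.5)$. Both theorems apply to Thompson sampling and to EBUCB with any fixed $\zeta>0$ and $\kappa\ge0$. The first shows that the condition $\beta>1$ cannot be lowered.

**Theorem 3.7.** *For every $\lambda>0$ and $\beta<1$, there is a self-consistent method with $\epsilon_n\le\frac12\log n-\beta\log\log n$ for all large $n$, under which*
$$\mathrm{Reg}(T)\ge T^{c/\log\log T}$$
*for some $c>0$ and all large $T$.*

The second shows that Theorem 3.6 is tight. In particular, Theorem 3.5 fails for generative methods.

**Theorem 3.8.** *For every $\alpha<0$, there is a generative method with $\sup_hD_\alpha(Q_h,\Pi_h)<\infty$ under which $\mathrm{Reg}(T)=\Omega(\log^2T)$.*

## 4 Conclusions and Future Work

The cost of inference error depends on how the approximations at different times fit together. For self-consistent methods, the error costs nothing at leading order until it comes within $\log\log n$ of the error of ignoring the data.

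Our bounds are asymptotic, concern Bernoulli rewards, and require the error bound on every record. The boundary case $\beta=1$ remains open. Other natural extensions are errors bounded only on average, predictors that are approximately martingales, and contextual bandits.

# Appendices

Throughout, $c$ and $C$ are positive constants that may change between lines and never depend on $n$, $h$ or $T$. We first record two standard facts.

If $Y_{m+1}$ is the symbol appended to $H_m$, then
$$p(H_{m+1})-p(H_m)=\frac{Y_{m+1}-q(H_m)}{m+3}+\frac{q(H_m)-p(H_m)}{m+3}.$$
Put $\delta_m=\sup_{|g|\ge m}|q(g)-p(g)|$, and suppose $\sum_{m\ge n}\delta_m/(m+3)\le\eta$. Then $p(H_m)$ converges almost surely. Since $\sum_{m\ge n}(m+3)^{-2}\le1/(n+2)$, the Azuma–Hoeffding inequality gives
$$Q_h(|\theta-p(h)|\ge\eta+u)\le2e^{-2(n+2)u^2}\qquad(|h|=n,\ u\ge0).\tag{3}$$
For $\Pi_h$, this holds with $\eta=0$.

Second, $\Pi_h(\theta>y)=\mathbb P(\mathrm{Bin}(n+1,y)\le s(h))$. By the method of types, for fixed $y\in(0,1)$ and uniformly in $h$,
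$$\Pi_h(\theta>y)=e^{-n\,d^+(p(h),y)+o(n)}.\tag{4}$$

## A Remarks on Definition 2.1 and Assumption 3.1

**Remark A.1 (Dependence on the record).** The counterexamples of [9] depend on the other action's posterior, whereas our methods depend only on their own record. This restriction alone does not help. Using $\Pi_h$ for action 1 and $(1-\eta)\Pi_h+\eta\,\mathrm{Unif}[0,1]$ for action 2 keeps every $D_\alpha$ with $\alpha<1$ bounded and still gives linear regret.

**Jittered posteriors.** Sequential Monte Carlo methods often replace a static parameter by a slowly moving one [16]. We use the following version. Let $\vartheta_0$ be uniform, and let $u_1,u_2,\dots$ be independent and symmetric, with $|u_k|\le a_k\le\frac12$. Set
$$\vartheta_k=\vartheta_{k-1}+u_k\vartheta_{k-1}(1-\vartheta_{k-1}).$$
Given these variables, the symbols are independent, and the $i$th is $\mathrm{Bernoulli}(\vartheta_k)$ for $2^k\le i<2^{k+1}$.

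The bounded martingale $(\vartheta_k)$ converges, and its limit equals $\Theta$. Future jitters are centered and independent of the past, so $\mathbb E[\Theta\mid h]$ is the conditional probability that the next symbol is a one. The conditional laws $Q_h$ of $\Theta$ are therefore self-consistent.

**Lemma A.2.** *Let $|h|=n<2^{k+1}$. Given $h$ and $u_1,\dots,u_k$, the density of $\vartheta_k$ is proportional to $\pi_he^{\ell}$, where $\ell(p(h))=0$ and $\ell$ has Lipschitz constant at most*
$$4\sum_{l=1}^k\min(2^l,n+1)\,a_l\prod_{i=l}^k(1-a_i)^{-1}.$$

*Proof.* Each update is an increasing diffeomorphism of $[0,1]$, and $|d\vartheta_{l-1}/d\vartheta_k|\le\prod_{i=l}^k(1-a_i)^{-1}$. Relative to $\pi_h(\vartheta_k)$, the $l$th jitter contributes one Jacobian factor $(1+u_l(1-2\vartheta_{l-1}))^{-1}$. For each observation before time $2^l$, it also contributes either $(1+u_l(1-\vartheta_{l-1}))^{-1}$ or $(1-u_l\vartheta_{l-1})^{-1}$. This makes at most $\min(2^l,n+1)$ factors, and the logarithm of each is $4a_l$-Lipschitz in $\vartheta_{l-1}$. ∎

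**Remark A.3 (The error need not vanish).** Take $u_k=\pm\min(\frac12,4\cdot2^{-k/2})$. The bound in Lemma A.2 is then $O(\sqrt{n+2})$, uniformly in $k$. Normalizing with (3), averaging over the jitters and letting $k\to\infty$ gives
$$ce^{-Cz}\le\frac{dQ_h}{d\Pi_h}\le Ce^{Cz},\qquad z=\sqrt{n+2}\,|\theta-p(h)|.$$
Hence every $D_\alpha$ is bounded uniformly in $h$.

Along records with $p(h)\to\frac12$, the next jitter alone contributes variance at least $(1+o(1))/(2n)$, twice that of $\Pi_h$. The display makes $z^2$ uniformly integrable under $Q_h$. So the total variation distance between $Q_h$ and $\Pi_h$ cannot tend to zero.

## B Proofs of Results in Section 3.2

*Proof of Theorem 3.2.* By monotonicity in the order, we may assume $\lambda<1$. Write $w_m=(m+2)^{-1/2}$.

**Step 1: Mass near the current frequency.** For a record $g$ of length $m\ge n$, let
$$B_i=\{\theta:(i-1)w_m\le|\theta-p(g)|<iw_m\},\qquad i\ge1.$$
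Hölder's inequality on each $B_i$, together with (3), gives
$$e^{-(1-\lambda)\epsilon_m}\le\sum_i\big(2e^{-2(i-1)^2}\big)^\lambda\,Q_g(B_i)^{1-\lambda}.$$
Choose $c_\lambda$ so that $\sum_i(2e^{-2(i-1)^2})^\lambda(c_\lambda i^4)^{1-\lambda}<1$. Then some $i$ satisfies $Q_g(B_i)\ge c_\lambda i^4e^{-\epsilon_m}\ge Mi^4w_m$.

Call the least such $i$ the *type* of $g$, and put $I_g=[p(g)-iw_m,\,p(g)+iw_m]$. We have
$$Q_g(I_g)\ge\tfrac12Mi^3\operatorname{length}(I_g).\tag{5}$$
Also $Mi^4w_m\le1$, so $iw_m\le r$. Since $|p(H_{m+1})-p(H_m)|\le w_m$, the intervals $I_{H_m}$ cover $\mathcal S$.

**Step 2: Selecting disjoint intervals.** Fix a type $i$ and scan $m=n,n+1,\dots$. Select $m$ if $H_m$ has type $i$, the interval $I_{H_m}$ meets $J$, and it is disjoint from all intervals selected earlier. Whether $m$ is selected is determined by $H_m$.

The selected intervals are disjoint and lie in $J^+=J+[-2r,2r]$. By (1) and (5),
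$$Q_h(J^+)\ge\sum_m\mathbb Q_h(m\text{ is selected},\ \Theta\in I_{H_m})\ge\frac{Mi^3}2\,\mathbb E\sum_{m\text{ selected}}\operatorname{length}(I_{H_m}).$$

An unselected interval of type $i$ that meets $J$ must meet an earlier selected interval. That interval is at least as long, because $w_m$ decreases. So the selected intervals, tripled about their centers, cover all type-$i$ intervals meeting $J$. The union of the latter therefore has expected length at most $6Q_h(J^+)/(Mi^3)$. Summing over $i$ and using $6\sum_ii^{-3}<8$ proves the theorem. ∎

*Proof of Corollary 3.3.* Write $n=|h|$ and $p=p(h)$.

a) We may take $M=c\sqrt{n+2}$ in Theorem 3.2, so $r=C/\sqrt{n+2}$. Put $G(y)=Q_h(\theta>y)$. For $y\ge p$, take $J=[y,y+r]$. If $\Theta>y+3r$, then $J\subset\mathcal S$. Hence
$$r\,G(y+3r)\le\frac8M\big(G(y-3r)-G(y+3r)\big).$$
This gives $G(y+3r)\le\frac8{8+rM}G(y-3r)$. Since $rM$ is a positive constant, iterating proves a).

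b) For large $n$, we may take $M=c_\lambda(\log n)^\beta\ge16$. With $J=[0,1]$, self-consistency gives
$$|q(h)-p|\le\mathbb E_{\mathbb Q_h}|\Theta-p|\le8/M.$$

For the lower bound on $q(h)$, first suppose $p\ge8r$. Take $J=[p/2,p]$ and put $u=Q_h(\theta\ge p/4)$. If $\Theta<p/4$, then $J\subset\mathcal S$. Theorem 3.2 gives $(1-u)p/2\le u/2$. Thus $u\ge p/2$, and $q(h)\ge up/4\ge p^2/8$.

Now suppose $p<8r$, so that $p\le n^{-1/4}$ for large $n$. Assume $\lambda<1$ as before, and let $y=n^{-2-1/\lambda}$. Since $\epsilon_n\le\log n$ and $\pi_h\le n+1$, Hölder's inequality on $[0,y]$ and $(y,1]$ gives
$$n^{-(1-\lambda)}\le((n+1)y)^\lambda+Q_h(\theta>y)^{1-\lambda}.$$
The first term on the right is at most $1/n$. Hence $Q_h(\theta>y)\ge c/n$, and $q(h)\ge cy/n\ge n^{-C}\ge p^{4C}$.

The bound on $1-q(h)$ follows by reflecting these intervals about $\frac12$. ∎

*Proof of Theorem 3.4.* By Corollary 3.3 b), $\delta_m=O((\log m)^{-\beta})$. Since $\beta>1$, we have $\sum_m\delta_m/(m+3)<\infty$. In particular $p(H_m)$ converges, so by exchanging zeros and ones it suffices to treat the upper tail.

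Let $x_*=\min(x,1-x)$, and let $B$ be the maximum of $d^+(v,y)$ over $v\in[0,1]$ and $|y-x|\le x_*/2$. Fix $0<\eta<x_*/8$ and an integer $L\ge2$ with $2\eta^2L\ge2B+1$. Put
$$N=Ln,\qquad k=\lceil\eta n\rceil,\qquad \rho_n=2e^{-(2B+1)n}.$$
For large $n$, we have $\delta_n\le k/(N+2)$. By (3), every record $g$ of length $N$ also satisfies
$$Q_g(|\theta-p(g)|\ge2\eta)\le\rho_n,\qquad\Pi_g(|\theta-p(g)|\ge\eta)\le\rho_n.\tag{6}$$

**Step 1: Coupling.** Let $g$ and $g'$ have the same length, between $n$ and $N$, and suppose $s(g')\ge s(g)+k$. Generate $H\sim\mathbb Q_g$ and $H'\sim\mathbb P_{g'}$ from common uniform variables. While $m\le N$ and $H'$ leads by at least $k$ ones,
$$q(H_m)\le p(H_m)+\delta_n\le p(H'_m),$$
so the lead cannot shrink. Hence $p(H_N)\le p(H'_N)$. By (1) and (6),
$$Q_g(\theta>x)\le\Pi_{g'}(\theta>x-3\eta)+2\rho_n.\tag{7}$$
If instead $s(g')\le s(g)-k$, the same argument gives
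$$Q_g(\theta>x)\ge\Pi_{g'}(\theta>x+3\eta)-2\rho_n.\tag{8}$$

**Step 2: Upper bound.** If $h$ has fewer than $k$ zeros, then $p(h)>x$ for large $n$, and the upper bound is trivial. Otherwise, let $g=h$ and obtain $g'$ by changing $k$ zeros to ones. By (7) and (4),
$$Q_h(\theta>x)\le\exp\{-n\,d^+(p(g'),x-3\eta)+o(n)\}.$$

**Step 3: Lower bound.** By Corollary 3.3 b), the next $k$ symbols are all ones with $\mathbb Q_h$-probability at least
$$\prod_{i=1}^k\frac18\Big(\frac i{2n}\Big)^C\ge e^{-C'n\eta\log(1/\eta)},$$
where $C'$ does not depend on $\eta$. Apply (8) with $g=h1^k$ and $g'=h0^k$. By (4), the term $2\rho_n$ is negligible. Therefore
$$Q_h(\theta>x)\ge\exp\{-(n+k)\,d^+(p(g'),x+3\eta)-C'n\eta\log(1/\eta)-o(n)\}.$$

In both steps, $|p(g')-p(h)|\le\eta+o(1)$. Let $n\to\infty$ and then $\eta\to0$. Uniform continuity of $d^+$ on $[0,1]\times[x-x_*/2,\,x+x_*/2]$ completes the proof. ∎

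## C Proofs of Results in Section 3.3

Fix a suboptimal action $j$ and $x\in(\mu_j,\mu_1)$. Let $h_{i,n}$ be the first $n$ rewards of action $i$, and put $G_{i,n}=Q_{h_{i,n}}(\theta>x)$, using that action's method. Define
$$U=\sum_{n\ge0}\Big(\frac1{G_{1,n}}-1\Big),\qquad W(\tau)=\#\{n\ge0:G_{j,n}>e^{-\tau}\}.$$

**Lemma C.1.** *Under the hypotheses of Theorem 3.5, $\mathbb EU<\infty$, and $\mathbb EW(\tau)\le(1+o(1))\,\tau/d(\mu_j,x)$ as $\tau\to\infty$.*

*Proof.* By Theorem 3.4, $Q_h(\theta>x)>0$ for all long records. By (1), this extends to all records. So each term of $\mathbb EU$ is finite.

Fix $x<x'<y<\mu_1$, and let $v$ be the empirical mean of $h_{1,n}$. If $v\ge y$ and $n$ is large, Theorem 3.4 gives $1-G_{1,n}\le Q_{h_{1,n}}(\theta<x')\le e^{-cn}$.

Each of the at most $n+1$ values $v<y$ has probability at most $e^{-nd(v,\mu_1)}$, and on that event $1/G_{1,n}\le e^{nd^+(v,x)+o(n)}$. The function $d(v,\mu_1)-d^+(v,x)$ is continuous and positive on $[0,y]$. Hence the terms of $\mathbb EU$ decay exponentially.

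For the second claim, fix a small $\eta>0$. By Hoeffding's inequality, the expected number of $n$ with $p(h_{j,n})>\mu_j+\eta$ is finite. For all other large $n$, Theorem 3.4 gives $G_{j,n}\le e^{-n(1-\eta)d(\mu_j+\eta,x)}$. Let $\tau\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 3.5.* We split the draws of action $j$ according to whether its score exceeds $x$.

**Thompson sampling.** We follow [1]. Consider draws of $j$ with score above $x$. At most $W(\log T)$ of them occur while $G_{j,N_j(t-1)}>1/T$. The expected number of the others is at most $1$.

If $j$ is drawn with score at most $x$, then all scores are at most $x$. Given the past, the probability that all scores are at most $x$ equals $1/G_{1,N_1(t-1)}-1$ times the probability that only action 1 scores above $x$. The latter event implies $A_t=1$. The expected number of these draws is therefore at most
$$\mathbb E\sum_t\Big(\frac1{G_{1,N_1(t-1)}}-1\Big)\mathbf 1\{A_t=1\}\le\mathbb EU.$$
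Thus $\mathbb E[N_j(T)]\le1+\mathbb EU+\mathbb EW(\log T)$.

**EBUCB.** The score of action $i$ exceeds $x$ exactly when $G_{i,N_i(t-1)}>1-\gamma_t$. If $j$ is drawn with score at most $x$, then action 1 also scores at most $x$. Hence
$$N_j(T)\le W(\zeta\log T+\kappa\log\log T)+\#\{t\le T:G_{1,N_1(t-1)}\le t^{-\zeta}\}.\tag{9}$$
When $\zeta\ge1$, every $t$ counted in the last term satisfies $t\le\sup_n1/G_{1,n}\le1+U$.

In both cases, apply Lemma C.1 and let $x\uparrow\mu_1$. ∎

*Proof of Theorem 3.6.* Inequality (9) holds for every method. By Corollary 3.3 a) and Hoeffding's inequality, $\mathbb EW(\tau)=O(\tau^2)$.

Let $\epsilon$ bound the divergence. For every event $A$, Jensen's inequality gives
$$Q_h(A)^\alpha\,\Pi_h(A)^{1-\alpha}\le1+\alpha(\alpha-1)\epsilon,$$
which is the quantile-shift bound of [9] for $\alpha<0$. Hence $Q_h(A)\ge c\,\Pi_h(A)^\zeta$. Every $t$ counted in the last term of (9) thus satisfies $t\le C\sup_n1/\Pi_{h_{1,n}}(\theta>x)$. This has finite expectation, by Lemma C.1 applied to the exact posterior. ∎

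## D Proofs of Results in Section 3.4

Here $(\mu_1,\mu_2)=(0.6,0.5)$, and we redefine $G_{i,n}=Q_{h_{i,n}}(\theta>0.7)$. For Thompson sampling, read $\zeta=1$. Let $E_0$ be the event that $|p(h_{i,n})-\mu_i|\le0.01$ for both actions and all $n\ge n_1$. Choose $n_1$ so that $\mathbb P(E_0)\ge\frac12$.

**Lemma D.1.** *Let $\psi$ be nondecreasing, and let $\phi(n)$ tend to zero faster than every power of $n$. Suppose that, on an event $E$ of positive probability determined by the reward sequences,*
$$G_{2,n}\ge e^{-\psi(n)}\quad\text{and}\quad G_{1,n}\le\phi(n)\qquad\text{for all }n.$$
*If $m_T\le T/4$ and $\psi(m_T)\le\frac12\min(\zeta,1)\log T$, then both algorithms have $\mathrm{Reg}(T)\ge c\min(m_T,\sqrt T)$ for large $T$.*

*Proof.* Work on $E$, at a time $t>T/2$ with $N_2(t-1)\le m_T$. Action 1 has at least $T/5$ observations, so its current tail probability is smaller than any fixed power of $1/T$. The tail probability of action 2 is at least $T^{-\min(\zeta,1)/2}$.

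For large $T$, the number $1-\gamma_t$ lies strictly between the two, so EBUCB draws action 2. Thompson sampling draws it with conditional probability at least $T^{-1/2}/2$.

Hence either $\mathbb P(E\cap\{N_2(T)>m_T\})\ge\mathbb P(E)/2$, or summing over $t>T/2$ gives $\mathbb E[N_2(T)]\ge\mathbb P(E)\sqrt T/8$. ∎

*Proof of Theorem 3.7.* By monotonicity in the order, assume $\lambda\ge2$. Use the jittered posterior of Appendix A with $a_k=1/(k+1)$. The $k$th jitter is *active* with probability $\frac12k^{-1-\xi}$, and is then uniform on $[-a_k,a_k]$. Otherwise $u_k=0$. We choose $\xi>0$ below.

Let $|h|=n$ be large, with $2^k\le n<2^{k+1}$, and write $p=p(h)$. Let $\widetilde Q$ be the law of $\vartheta_k$ given $h$. Since $\prod_{i=l}^k(1-a_i)^{-1}=(k+1)/l$, the Lipschitz constant in Lemma A.2 is at most
$$\Lambda=C_0(n+2)/k,$$
where $C_0$ is an absolute constant. The probability that no later jitter is active is bounded below, so $Q_h\ge c\,\widetilde Q$.

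**Step 1: The error outside a window.** By symmetry, assume $p\le\frac12$ in Steps 1 and 2. If $\Gamma\sim\mathrm{Gamma}(n+2)$ is independent of $\theta\sim\Pi_h$, then $\theta\Gamma\sim\mathrm{Gamma}(s(h)+1)$. Jensen's inequality therefore gives
$$\mathbb E_{\Pi_h}e^{t(\theta-p)}\le e^{-tp}\Big(1-\frac t{n+2}\Big)^{-s(h)-1}\le e^{pt^2/(n+2)}\qquad\Big(|t|\le\frac{n+2}2\Big).$$

Put $X=\Lambda|\theta-p|$ and $V=p\Lambda^2/(n+2)$. For large $n$ and $0\le t\le\lambda$, we have $\mathbb E_{\Pi_h}e^{tX}\le2e^{t^2V}$. The normalizing constant in Lemma A.2 thus lies in $[\frac12e^{-V},2e^V]$. Averaging over the past jitters gives
$$\tfrac12e^{-X-V}\le\frac{d\widetilde Q}{d\Pi_h}\le2e^{X+V}.\tag{10}$$

Let $A=\lambda^2+\lambda\ge6$, and define the window $I=\{\theta:X\le A(V+1)\}$. By (10) and $\mathbf 1_{I^c}\le e^{X-A(V+1)}$,
$$\widetilde Q(I^c)\le4e^{5V-A(V+1)}\le\tfrac12,$$
$$\int_{I^c}\Big(\frac{d\Pi_h}{dQ_h}\Big)^{\lambda-1}d\Pi_h\le Ce^{(\lambda-1+\lambda^2)V-A(V+1)}\le C.$$

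**Step 2: The error inside the window.** If $V\le1$, then (10) gives $d\Pi_h/dQ_h\le C$ on $I$.

Suppose $V>1$. Then $|\theta-p|\le2AC_0\,p/k$ on $I$. In the logit coordinate $\log\frac\theta{1-\theta}$, the window therefore has length at most $C_1/k$, where $C_1$ depends only on $\lambda$.

A jitter $u$ applied at a point $v$ shifts its logit by $\log\frac{1+u(1-v)}{1-uv}$. The derivative of this shift in $u$ lies in $[\frac23,2]$. So an active jitter with index in $(k,2k]$ produces a shift with density at least $k/4$ on $[-\frac1{5k},\frac1{5k}]$, whatever $v$ is.

Put $b=\lceil10C_1\rceil$. Convolving these lower bounds, $b$ such jitters produce a shift with density at least $ck$ on $[-C_1/k,C_1/k]$. The probability that exactly $b$ later jitters are active, all with indices in $(k,2k]$, is at least
$$c\binom kb\Big(\tfrac12(2k)^{-1-\xi}\Big)^b\ge ck^{-b\xi}.$$

Since $\widetilde Q(I)\ge\frac12$, the Lebesgue density of $Q_h$ on $I$ is at least $ck^{1-b\xi}/(\theta(1-\theta))$. By (2), $d\Pi_h/dQ_h\le C\sqrt n\,k^{b\xi-1}$ on $I$. Together with Step 1, this yields
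$$\epsilon_n\le\tfrac12\log n-(1-b\xi)\log\log n+O(1).$$
The integer $b$ does not depend on $\xi$, so we can choose $\xi$ with $1-b\xi>\beta$.

**Step 3: Regret.** Since $\Lambda=o(n)$, Lemma A.2 and (3) give $\widetilde Q(|\theta-p|>0.01)\le e^{-cn}$ for large $n$. Work on $E_0$.

For action 2, $\vartheta_k\ge0.48$ with conditional probability at least $\frac12$. Require $u_l\ge a_l/2$ for $k<l\le20k$, and no active jitter afterwards. This event has probability at least $e^{-Ck\log k}$. While the parameter lies in $[0.48,0.7]$, the $l$th jitter raises it by at least $0.1/(l+1)$. These amounts sum to $0.1\log20+o(1)>0.22$, so $\Theta>0.7$. The finitely many shorter records have positive tail probabilities. Hence $G_{2,n}\ge e^{-\psi(n)}$ for all $n$, where
$$\psi(n)=C\log(n+16)\log\log(n+16).$$

For action 1, $\vartheta_k\le0.62$ except with probability $e^{-cn}$. Each later jitter moves the parameter by at most $1/(4k)$. Exceeding $0.7$ thus requires at least $m=\lceil0.3k\rceil$ active jitters. For large $k$, the later activation probabilities sum to at most $1$, so this has probability at most $1/m!\le e^{-ck\log k}$. This decays faster than every power of $n$.

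Lemma D.1 now applies with $m_T=T^{c/\log\log T}$. ∎

*Proof of Theorem 3.8.* Fix a large $k_0$, depending on $\alpha$. A *trigger* is a record $g$ of length $2^k$, with $k\ge k_0$, that ends in $(01)^k$ and has $p(g)\in[\frac14,\frac34]$. For each trigger $g$, call the records $g1^i$ with $0\le i<2^k$ *sticky*, and set
$$q(g1^i)=1-2^{-k/2}.$$
On all other records, set $q=p$. Let $(Q_h)$ be the resulting generative method. Call $h$ *ordinary* if neither $h$ nor $h1$ is sticky.

**Step 1: Ordinary records satisfy $Q_h\ge\frac12\Pi_h$.** Under $\mathbb P_h$, the future symbols are independent $\mathrm{Bernoulli}(\theta)$ given $\theta\sim\Pi_h$. If $h$ is ordinary, the first sticky record on a continuation must be a trigger at least two steps away.

At the first possible length, a trigger requires the last two symbols to be $01$. This has conditional probability at most $\frac14$. At each later length $2^k$, the whole pattern lies in the future and has conditional probability at most $4^{-k}$. So for every $\theta$, the path avoids all sticky records with probability at least $\frac12$. The measures $\mathbb Q_h$ and $\mathbb P_h$ agree on such paths, which proves the claim. In particular, $D_\alpha(Q_h,\Pi_h)\le C$.

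**Step 2: The remaining records.** Suppose $h$ is not ordinary, and write $n=|h|$ and $p=p(h)$. Then $h$ is sticky or $h1$ is a trigger, so $p\in[\frac15,\frac78]$. Let $2^k$ be the length of the trigger involved.

For $0\le i\le\sqrt n$, put $g_i=h1^i0$. Each $g_i$ is ordinary. Indeed, $g_i$ ends in zero, and $g_i1$ could be sticky only by being a trigger. That is impossible, because $g_i1$ is longer than $2^k$ and has only one zero after position $2^k-1$.

Along the records $h1^i$, each next symbol is zero with probability at least $(2n)^{-1/2}$. So one of the $g_i$ is reached with probability at least $c$. By (1) and Step 1, $Q_h$ dominates $c/2$ times a convex combination of the $\Pi_{g_i}$.

Put $\varphi_i=(\theta/p)^i(1-\theta)$, which is proportional to $d\Pi_{g_i}/d\Pi_h$. Since $z\mapsto z^\alpha$ is decreasing and convex,
$$\int(dQ_h)^\alpha(d\Pi_h)^{1-\alpha}\le C\max_i\ \mathbb E_{\Pi_h}[\varphi_i^\alpha]\,\big(\mathbb E_{\Pi_h}\varphi_i\big)^{-\alpha}.\tag{11}$$
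With $a=s(h)+1\ge n/5$, the Beta moment formulas give, for integers $0\le u<a$,
$$\mathbb E_{\Pi_h}(\theta/p)^u\le(1+u/a)^u,\qquad\mathbb E_{\Pi_h}(\theta/p)^{-u}\le(1-u/a)^{-u}.$$
These are bounded for $u=O(\sqrt n)$ once $k_0$ is large. Jensen's inequality extends the bounds to noninteger powers, and the same formulas apply to $1-\theta$. By the Cauchy–Schwarz inequality, (11) is bounded. Hence $\sup_hD_\alpha(Q_h,\Pi_h)<\infty$.

**Step 3: Regret.** Let $h$ be a long ordinary record with $|p(h)-\frac12|\le0.01$, and choose $k$ with $2n\le2^k<4n$. By Step 1 and (3), the following hold together with $\mathbb P_h$-probability at least $\frac14$:

* no sticky record occurs up to length $2^k-2k$;
* both $\theta$ and $p(H_{2^k-2k})$ lie in $[0.48,0.52]$.

The pattern $(01)^k$ then follows with probability at least $5^{-k}$, producing a trigger $g$ with $p(g)\ge0.47$. Such paths have the same probability under $\mathbb Q_h$.

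From this trigger, the next $2^k$ symbols are all ones with $\mathbb Q_g$-probability
$$(1-2^{-k/2})^{2^k}\ge e^{-4\sqrt n}.$$
The resulting record is ordinary and has exact posterior mean at least $0.73$. By Step 1 and (3), its approximate posterior gives mass at least $\frac14$ to $\{\theta>0.7\}$. Therefore $Q_h(\theta>0.7)\ge e^{-C\sqrt n}$.

Let $E$ be the event that $E_0$ holds and every $h_{2,n}$ is ordinary. Its probability is at least $\frac12-\sum_{k\ge k_0}2\cdot4^{-k}>0$. On $E$, we have $G_{2,n}\ge e^{-C\sqrt{n+1}}$ for all $n$, using Step 1 for short records. Corollary 3.3 a) gives $G_{1,n}\le Ce^{-c\sqrt n}$. Lemma D.1 with $m_T=c\log^2T$ completes the proof. ∎
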